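\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ker}{{\rm Ker}\,}
\newcommand{\bd}{{\rm bd}\,}

\title{Semidefinite programs that are tilt-stable for every objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strictly feasible linear matrix inequalities of order $n$ in $m$ variables whose solution set is compact and gives every nonzero linear objective a tilt-stable minimizer. A known dimension count yields $m\le n$, and ellipsoids attain this bound. We determine when nothing else does. For $m=n$, a feasible set other than an ellipsoid is possible if and only if $k\le\rho(n-k)$ for some $2\le k<n$, where $\rho$ is the Radon--Hurwitz function. Thus the ellipsoid is forced exactly for $n=2,3,5,9,17,33,49,\ldots$, and this remains true when tilt stability is weakened to uniqueness of the minimizer. For every $n$, ellipsoids are the only tilt-stable examples with $m=n$ and a smooth boundary. Finally, examples with $m=n$ that satisfy constraint nondegeneracy, or the minimum rank criterion of Liu, Pan and Bi, exist if and only if $n$ is even.
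\end{abstract}

\section{Introduction}\label{sec1}

A local minimizer is tilt-stable, in the sense of Poliquin and Rockafellar \cite{PR98}, if it moves in a single-valued and Lipschitz way when a small linear term is added to the objective. Under mild regularity this amounts to uniform quadratic growth \cite{DL13}. For nonlinear programs with linearly independent active gradients it is equivalent to the strong second-order sufficient condition \cite{MR12}, and point-based conditions are available under much weaker qualifications \cite{GM15}.

For non-polyhedral problems, Benko et al.\ \cite{BGM19} treated a second-order cone constraint under metric subregularity, and characterizations for classes of matrix and composite problems were given in \cite{DSW25,MTW25}. For semidefinite programs (SDPs) without constraint nondegeneracy, Liu, Pan and Bi \cite{LPB24} obtained a sufficient condition built on a multiplier of minimum rank. Their condition is imposed in every orthonormal basis of the kernel of the constraint matrix, so the multiplier enters only through its rank. The condition therefore depends very little on the objective. This suggests a question about all objectives at once: \emph{which SDP constraints make every objective tilt-stable, and can this always be achieved by nondegenerate constraints, or certified by the minimum rank criterion?}

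Let $\mathbb{S}^n$ be the space of real symmetric matrices of order $n$ and $\mathbb{S}^n_+$ its positive semidefinite cone. For $v\in\R^m$, where $m\ge2$, we consider
\begin{equation}\label{sdp}
 \min_{x\in\R^m}\big\{-\langle v,x\rangle\ \ {\rm s.t.}\ \ g(x):=B-\B x\in\mathbb{S}^n_+\big\},
\end{equation}
where $B\in\mathbb{S}^n$ and $\B:\R^m\to\mathbb{S}^n$ is linear. We call $g$ an \emph{$(m,n)$-pencil} if the feasible set $\Gamma$ is compact and $g(x)\succ0$ for some $x$.

If every $v\ne0$ gives a tilt-stable solution, then $\Gamma$ is strictly convex, and this limits the number of variables. The ball in $\R^m$ has a well-known description of order $m$. Kummer \cite{Kummer16} showed that it needs order at least $m/2$, and order $m$ when $m-1$ is a power of two. Recently, Li and Shu \cite{LS26} proved the sharp bound $n\ge m$ by a dimension count for faces, which also applies to other strictly convex spectrahedra. For $m<n$ there are smooth nondegenerate examples other than ellipsoids (Proposition \ref{below}). We settle the remaining case $m=n$, which to our knowledge has not been studied. Call $n\ge2$ \emph{rigid} if there is no integer $k$ with
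\begin{equation}\label{RH}
 2\le k<n\quad{\rm and}\quad k\le\rho(n-k),
\end{equation}
where $\rho$ is the Radon--Hurwitz function. The rigid integers are $2,3,5,9$ and most integers congruent to $1$ modulo $16$, the first exception being $273$ (Lemma \ref{list}).

In Section \ref{sec3.1}, for every $k$ satisfying \eqref{RH}, we construct an $(n,n)$-pencil that is tilt-stable for every $v\ne0$ and whose feasible set is not an ellipsoid. Section \ref{sec3.2} contains the main result, which is the converse: if $n$ is rigid, every strictly convex feasible set of an $(n,n)$-pencil is an ellipsoid (Theorem \ref{rigid}). No genericity or nondegeneracy is assumed. We then show that, for every $n$, a tilt-stable example with a smooth boundary is an ellipsoid (Theorem \ref{smooth}), and that for odd $n$ both nondegeneracy and the minimum rank criterion must fail somewhere (Theorem \ref{parity}). For instance, when $m=n=7$ there are tilt-stable examples other than ellipsoids, and all of them are degenerate. Section \ref{sec3.3} restates the results for SDPs in standard form.

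The topological input is Adams' theorem \cite{Adams62}, which was applied to other questions on spaces of matrices in \cite{ALP65,FRS84}. The arithmetic of \eqref{RH} also appears in Yiu's work on quadratic maps between spheres \cite{Yiu94}, and our examples are a variant of the classical Hopf construction of such maps. The comparison of the boundary of a spectrahedron with a projective space through kernel vectors was used by Barvinok \cite{Barvinok01}; see also \cite{FL76}.

\section{Notation and preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. We put $\PP:=\RP^{n-1}$, write $[u]$ for the line spanned by $u\ne0$, and write $\PP(K)$ for the set of lines in a subspace $K$. The unit sphere of $\R^{l+1}$ is $\mathbf{S}^l$. The \emph{corank} of a point $x$ is $\dim\Ker g(x)$.

We use the following standard facts; see \cite[Sections 2.8 and 9.1--9.3]{BCR98}. Semialgebraic sets can be stratified into semialgebraic analytic manifolds. A compact semialgebraic set can be triangulated compatibly with finitely many semialgebraic subsets. A semialgebraic subset of a manifold either has an interior point, or has smaller dimension and is nowhere dense. The common zeros of two coprime polynomials on $\R^n$ form a set of dimension at most $n-2$. Finally, if a semialgebraic map from $A$ onto $A'\neq\emptyset$ has all fibers of dimension at least $j$, then
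\begin{equation}\label{dim}
 \dim A\ge\dim A'+j.
\end{equation}

\subsection{Multipliers and Schur complements}

Translating $x$ and applying a congruence to $g$ affect none of the properties studied here, so in proofs we may assume $B=I$. The multiplier set of \eqref{sdp} at $x\in\Gamma$ is
\[
 \mathcal{M}(x,v):=\{S\in\mathbb{S}^n_+\mid g(x)S=0,\ \B^*S=v\}.
\]
By strict feasibility, it is nonempty exactly when $x$ is optimal. Put $q(u):=\B^*(uu^\top)$. Then
\begin{equation}\label{qform}
 u^\top g(x)u=\|u\|^2-\langle q(u),x\rangle .
\end{equation}
Hence, if $x\in\Gamma$ and $0\ne u\in\Ker g(x)$, then $q(u)\ne0$ and $x$ solves \eqref{sdp} for $v=q(u)$. In particular, $\bd\Gamma$ consists of the feasible points of positive corank.

Fix $x\in\bd\Gamma$. Let $K=\Ker g(x)$, and let $X\succ0$ be the restriction of $g(x)$ to $K^\perp$. For small $w$, the Schur complement of the $K^\perp$-block of $g(x+w)$ is an analytic function of $w$, given by
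\begin{equation}\label{schur}
 G(w)=-(\B w)_{KK}-L(w)^\top L(w)+O(\|w\|^3),\qquad L(w):=X^{-1/2}(\B w)_{K^\perp K}.
\end{equation}
We have $x+w\in\Gamma$ if and only if $G(w)\succeq0$, and orthogonal projection onto $K$ maps $\Ker g(x+w)$ isomorphically onto $\Ker G(w)$. \emph{Constraint nondegeneracy} holds at $x$ if $w\mapsto(\B w)_{KK}$ maps onto the symmetric operators on $K$. It always holds at points of corank one. We call $g$ \emph{nondegenerate} if it holds on all of $\bd\Gamma$.

\subsection{Tilt stability and the minimum rank criterion}

Since \eqref{sdp} is convex, it has a tilt-stable solution exactly when its solution mapping is single-valued and Lipschitz near $v$.

\begin{definition}
An $(m,n)$-pencil has property
\begin{itemize}
\item[{\rm(U)}] if \eqref{sdp} has a unique solution $\xi(v)$ for every $v\ne0$;
\item[{\rm(T)}] if \eqref{sdp} has a tilt-stable solution for every $v\ne0$;
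\item[{\rm(R)}] if $(\B w)u\ne0$ whenever $x\in\Gamma$, $0\ne u\in\Ker g(x)$ and $w\ne0$.
\end{itemize}
\end{definition}

Property (U) says that $\bd\Gamma$ contains no segment. By compactness, $\xi$ is then continuous on $\R^m\setminus\{0\}$. Property (T) says that, in addition, $\xi$ is locally Lipschitz there.

Let $x$ solve \eqref{sdp}, and let $r$ be the minimum rank in $\mathcal{M}(x,v)$. For this problem, the sufficient condition for tilt stability in \cite[Theorem 3.1 and Corollary 3.1]{LPB24} reads
\begin{equation}\label{LPB}
 \langle v,w\rangle=0,\quad \dim\big(\Ker(\B w)\cap\Ker g(x)\big)\ge r\quad\Longrightarrow\quad w=0.
\end{equation}

\begin{lemma}\label{robust}
For an $(m,n)$-pencil the following are equivalent:
\begin{itemize}
\item[(i)] {\rm(R)} holds;
\item[(ii)] \eqref{LPB} holds for every $v\ne0$ and every solution $x$;
\item[(iii)] all pencils with data near $(B,\B)$ have property {\rm(T)};
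\item[(iv)] all pencils with data near $(B,\B)$ have property {\rm(U)}.
\end{itemize}
\end{lemma}
\begin{proof}
Clearly (iii) implies (iv), and (i) implies (ii) because $r\ge1$. Suppose that (R) fails at $(x,u,w)$ with $\|u\|=1$. For $v=q(u)$ we have $uu^\top\in\mathcal{M}(x,v)$ and $\langle v,w\rangle=0$, so (ii) fails. After replacing $B$ by $B+\varepsilon(I-uu^\top)$ with $\varepsilon>0$, the points $x+tw$ with $|t|$ small are feasible and have corank one. So (iv) fails too.

Now assume (i). Compactness of $\Gamma$ means that $\lambda_{\max}(\B w)>0$ for all unit $w$. Nearby data therefore have uniformly bounded feasible sets, and a limit argument shows that they satisfy (R). It remains to deduce (T) from (R). By compactness, there are $c,C>0$ such that $g(x)\preceq CI$ and $\|(\B w)u\|\ge c\|w\|\|u\|$ for all $x\in\Gamma$, $u\in\Ker g(x)$ and $w$. For $S=\sum_ju_ju_j^\top\in\mathcal{M}(x,v)$ and $x'\in\Gamma$,
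\[
 \langle v,x-x'\rangle=\sum_ju_j^\top g(x')u_j\ge\frac1C\sum_j\|g(x')u_j\|^2\ge\frac{c^2}{C}\,{\rm tr}(S)\|x-x'\|^2\ge c'\|v\|\|x-x'\|^2,
\]
with a constant $c'>0$. If $x'$ is optimal for $v'$, adding the two such inequalities gives $c'(\|v\|+\|v'\|)\|x-x'\|\le\|v-v'\|$.
\end{proof}

\begin{remark}
Property {\rm(U)} does not imply {\rm(T)}. Intersect the ball $\|x\|^2\le x_2$ in $\R^3$ with the epigraph $x_3\ge x_2^2/(1-x_1^2)$, which has a description of order three by Schur complements. The intersection is strictly convex, because this function has a positive definite Hessian for $|x_1|<1$ and $x_2>0$. For small $s>0$, the two points of the graph over $(\pm s,2s^2)$ are feasible. They are at distance $2s$, and are optimal for objectives near $(0,0,-1)$ that differ by $O(s^5)$.
\end{remark}

\subsection{Radon--Hurwitz numbers}

If $l$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, then $\rho(l):=8a+2^b$. We need two classical results.

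\begin{lemma}\label{adams}
{\bf(a)} (Hurwitz and Radon; see \cite{Shapiro00}) If $k\le\rho(l)$, there is a linear map $J:\R^k\to\R^{l\times l}$ with $J(a)^\top J(a)=\|a\|^2I$ for all $a\in\R^k$.

\noindent{\bf(b)} (Adams \cite[Theorem 1.2]{Adams62}) There is no continuous map $\RP^{l+\rho(l)}/\RP^{l-1}\to\mathbf{S}^l$ whose restriction to $\RP^l/\RP^{l-1}=\mathbf{S}^l$ has degree $\pm1$.
\end{lemma}

\begin{lemma}\label{list}
An integer $n\ge2$ is rigid if and only if either $n\in\{2,3,5,9\}$, or $n\equiv1\pmod{16}$ and there is no $i\ge1$ for which $n-1-16i$ is a positive multiple of $256^i$.
\end{lemma}
\begin{proof}
If $n\not\equiv1\pmod{16}$, then $n$ is congruent to $k=2,3,5$ or $9$ modulo $2,4,8$ or $16$, respectively. This $k$ satisfies \eqref{RH} unless $n=k$, and $2,3,5,9$ are rigid by inspection. Let $n\equiv1\pmod{16}$ and $k=j+1$ with $1\le j<n-1$. If $16\nmid j$, then $\rho(n-k)=\rho(j)\le j<k$. If $j=16i$, then $\rho(n-k)\ge16i+1$ exactly when $256^i$ divides $n-k$.
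\end{proof}

\section{Tilt stability for every objective}\label{sec3}

We first describe the set of kernel lines
\[
 \Omega:=\{[u]\in\PP\mid g(x)u=0\ \mbox{for some}\ x\in\Gamma\},
\]
which is compact and semialgebraic. Let $\Omega_1\subset\Omega$ consist of the kernels of the feasible points of corank one. Under (U), put $\pi[u]:=\xi(q(u))$. This map is continuous and semialgebraic on the open set $\{[u]\mid q(u)\ne0\}\supset\Omega$.

When $m=n$, define the square matrix $M(u)$ by $M(u)w:=(\B w)u$, and put
\[
 D(u):=\det M(u),\qquad \psi(u):=M(u)^{-1}u\quad\mbox{if }D(u)\ne0 .
\]
Thus $D$ is a form of degree $n$. Where $D(u)\ne0$, the point $\psi(u)$ depends only on $[u]$ and is the only $x\in\R^n$ with $g(x)u=0$. The inequality in part (i) below is the dimension count of \cite{LS26}.

\begin{proposition}\label{kernel}
Let $g$ be an $(m,n)$-pencil with property {\rm(U)}.
\begin{itemize}
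\item[(i)] The restriction of $\pi$ to $\Omega$ maps onto $\bd\Gamma$, and its fiber over $x$ is $\PP(\Ker g(x))$. In particular, $m\le n$.
\item[(ii)] Let $m=n$. Then $\pi(\Omega_1)$ is dense in $\bd\Gamma$, we have $D\ne0$ and $\pi=\psi$ on $\Omega_1$, the set $\Omega_1$ is open in $\PP$, and $\dim(\Omega\setminus\Omega_1)\le n-2$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf(i)} By \eqref{qform}, any $x\in\Gamma$ with $g(x)u=0$ equals $\xi(q(u))$. This identifies the fibers, and \eqref{dim} gives $m-1\le\dim\Omega\le n-1$.

\noindent{\bf(ii)} By \eqref{dim}, the boundary points of corank at least two form a set of dimension at most $n-2$. Hence $\pi(\Omega_1)$ is dense in $\bd\Gamma$. Let $[u]\in\Omega_1$ and $x=\pi[u]$. If $M(u)w=0$, then for small $|t|$ the matrix $g(x+tw)$ annihilates $u$ and is positive definite on $u^\perp$. So $x+tw\in\bd\Gamma$, and (U) gives $w=0$. Thus $D(u)\ne0$ and $x=\psi(u)$. For $u'$ near $u$, the matrix $g(\psi(u'))$ annihilates $u'$ and has $n-1$ positive eigenvalues, so $\Omega_1$ is open. Finally, at each point of $\Omega\setminus\Omega_1$, either $D$ or the adjugate ${\rm adj}\,g(\psi(\cdot))$ vanishes. These are rational functions, and they do not vanish on the nonempty set $\Omega_1$.
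\end{proof}

\subsection{Sufficient conditions for non-ellipsoidal feasible sets}\label{sec3.1}

\begin{theorem}\label{construct}
Let $2\le k\le\rho(l)$ and $n=k+l$. The set
\[
 \Gamma_{k,l}:=\big\{x=(y,z)\in\R^k\times\R^l\mid 2\|y\|+\|z\|^2\le1\big\}
\]
is not an ellipsoid, and it is the feasible set of an $(n,n)$-pencil with property {\rm(T)}. If $k=2$, this pencil can be chosen nondegenerate and with property {\rm(R)}.
\end{theorem}
\begin{proof}
{\bf Step 1: the pencil.} Take $J$ from Lemma \ref{adams}(a), and put $\sigma(a):=2a_1a-\|a\|^2e_1$ for $a\in\R^k$. For a unit vector $e\perp e_1$,
\[
 \sigma(\cos\theta\,e_1+\sin\theta\,e)=\cos2\theta\,e_1+\sin2\theta\,e .
\]
So the quadratic map $\sigma$ sends the unit sphere onto itself. Let $B=I$, and define $\B$ by
\[
 u^\top(\B x)u=2\langle y,\sigma(a)\rangle+2\langle z,J(a)b\rangle,\qquad u=(a,b)\in\R^k\times\R^l .
\]
For $\|a\|=\cos\theta$ and $\|b\|=\sin\theta$, we can first align $\sigma(a)$ with $y$ and then align $J(a)b$ with $z$. Hence
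\begin{equation}\label{lmax}
 \lambda_{\max}(\B x)=\max_{0\le\theta\le\pi/2}\big\{\|y\|(1+\cos2\theta)+\|z\|\sin2\theta\big\}=\|x\|+\|y\|=:\nu(x).
\end{equation}
The feasible set is $\{\nu\le1\}=\Gamma_{k,l}$. It is not an ellipsoid, because the norm $\nu$ is not differentiable at the points $(0,z)$ with $\|z\|=1$.

{\bf Step 2: tilt stability.} Let $h$ be the dual norm of $\nu$, and let $\eta(x):=\|y\|$. If $x$ is optimal for $v\ne0$ and $e=x/\|x\|$, then
\[
 x=e/\nu(e)\quad{\rm and}\quad v/h(v)\in\partial\nu(x)=e+\partial\eta(e).
\]
For two such triples $(v,x,e)$ and $(v',x',e')$, the monotonicity of $\partial\eta$ gives $\|e-e'\|\le\|v/h(v)-v'/h(v')\|$. This proves (T).

{\bf Step 3: the case $k=2$.} Now $l$ is even. Identify $\R^2$ with $\mathbb{C}$ and $\R^l$ with $\mathbb{C}^{l/2}$, and take $J(a)b=ab$. Then $q(a,b)=2(a^2,ab)$. On $\Omega$ we have $q\ne0$, so $a\ne0$, and the derivative $q'(u)=2M(u)^\top$ is invertible. This is (R).

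At $x\in\bd\Gamma$, the unit vectors in $\Ker g(x)$ are the maximizers of $u^\top(\B x)u$ on the unit sphere. If $y\ne0$, the derivation of \eqref{lmax} shows that the maximizer is unique up to sign, so $x$ has corank one. If $y=0$, then $\|z\|=1$ and $\Ker g(x)=\{(a,\overline{a}z)\mid a\in\mathbb{C}\}$. On this kernel, $\B(y',tz)$ induces the form $2\langle y',a^2\rangle+2t|a|^2$. Every real quadratic form in $a$ arises in this way, so nondegeneracy holds.
\end{proof}

With fewer variables there is no arithmetic restriction, and the boundary can be smooth.

\begin{proposition}\label{below}
If $2\le m<n$, there is a nondegenerate $(m,n)$-pencil with properties {\rm(R)} and {\rm(T)} whose feasible set has an analytic boundary and is not an ellipsoid.
\end{proposition}
\begin{proof}
Take
\[
 g(x)=\begin{pmatrix}1&x^\top\\ x&I_m-\varepsilon x_1e_2e_2^\top\end{pmatrix}\oplus I_{n-m-1}.
\]
For $\varepsilon=0$, the kernel at a boundary point is spanned by $(1,-x,0)$. Thus all boundary points have corank one, and (R) holds. Both facts persist for small $\varepsilon>0$. They give nondegeneracy, an analytic boundary and, by Lemma \ref{robust}, property (T). The section of $\bd\Gamma$ by the $(x_1,x_2)$-plane lies on the irreducible cubic $x_2^2=(1-x_1^2)(1-\varepsilon x_1)$, so it is not an ellipse.
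\end{proof}

\subsection{Necessary conditions for non-ellipsoidal feasible sets}\label{sec3.2}

Put $\Omega^*:={\rm cl}\,\Omega_1$, and let $\Sigma$ be the boundary of $\Omega^*$ in $\PP$. We show that either $\Omega^*=\PP$ and $\Gamma$ is an ellipsoid, or a piece of $\Sigma$ is a hypersurface made of entire projective subspaces. Adams' theorem then restricts the dimension of these subspaces.

\begin{lemma}\label{ellipsoid}
Let $g$ be an $(n,n)$-pencil with property {\rm(U)}. If $\Omega^*=\PP$, then $\Gamma$ is an ellipsoid.
\end{lemma}
\begin{proof}
The rational function $\det g(\psi(\cdot))$ is zero. So some real irreducible factor $P$ of $\det g$, normalized by $P(0)=1$, satisfies $P\circ\psi=0$. By Proposition \ref{kernel}(ii), $P$ vanishes on $\bd\Gamma$. Consider the polynomial
\[
 \Delta(x):=\sum_{j=1}^nD\big({\rm adj}(g(x))e_j\big)^2 .
\]
At a real zero $x$ of $\det g$, we have $\Delta(x)\ne0$ exactly when $\Ker g(x)$ is a line $[u]$ with $D(u)\ne0$. In that case $x=\psi(u)\in\bd\Gamma$, because $\Omega=\PP$.

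Since $\Delta\ne0$ on $\pi(\Omega_1)$, the polynomials $P$ and $\Delta$ are coprime. Their common zero set has dimension at most $n-2$ and does not contain the origin. Hence we can choose $e\ne0$ such that the line $\R e$ misses this set and $t\mapsto P(te)$ has degree $\deg P$. The roots of $P(te)$ are roots of $\det(I-t\B e)$. They are therefore real, and the multiplicity of a root $t$ is at most the corank of $te$. As $\Delta(te)\ne0$, every root is simple and gives a point of $\bd\Gamma$. The line meets $\bd\Gamma$ in exactly two points, so $\deg P=2$.

On every line through the origin, $P$ has one positive and one negative root, namely the two boundary points. Thus the quadratic part of $P$ is negative definite, and $\Gamma=\{P\ge0\}$.
\end{proof}

\begin{proposition}\label{ridge}
Let $g$ be an $(n,n)$-pencil with property {\rm(U)}, and suppose that $\Gamma$ is not an ellipsoid. Then there are an integer $k$ with $2\le k<n$, an open ball $V\subset\R^n$, and a connected analytic manifold $Z\subset V\cap\bd\Gamma$ with the following properties.
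\begin{itemize}
\item[(i)] All points of $Z$ have corank $k$, and a linear map $\chi:\R^n\to\R^{n-k-1}$ sends $Z$ diffeomorphically onto an open set.
\item[(ii)] $\Sigma\cap\pi^{-1}(V)=E:=\bigcup_{x\in Z}\PP(\Ker g(x))$.
\item[(iii)] For some $\bar x\in Z$, the regular points are dense in $\PP(\Ker g(\bar x))$.
\end{itemize}
Here a point of $E$ is called \emph{regular} if the following hold near it: $E$ is an analytic hypersurface and $\pi:E\to Z$ is a submersion; one side of $E$ lies in $\Omega^*$ and the other in $\PP\setminus\Omega^*$; and $\psi$ has an analytic extension, which agrees with $\pi$ on $\Omega^*$.
\end{proposition}
\begin{proof}
{\bf Step 1: the choice of $Z$.} By Lemma \ref{ellipsoid} and the connectedness of $\PP$, the set $\Sigma$ is nonempty. It lies in $\Omega\setminus\Omega_1$, since $\Omega$ is closed and $\Omega_1$ is open. Stratify $\pi(\Sigma)$ into semialgebraic analytic manifolds of constant corank. In a stratum of largest dimension, choose a point outside the closures of the other strata. For a small ball $V$ around it, $Z:=\pi(\Sigma)\cap V$ is a connected analytic manifold of constant corank $k\ge2$. The projection $\chi$ onto the tangent space at the center maps $Z$ diffeomorphically onto an open set.

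The bundle $\widetilde E:=\{(x,[u])\mid x\in Z,\ g(x)u=0\}$ is a connected analytic manifold of dimension $\dim Z+k-1$. Its projection to $\PP$ is a homeomorphism onto $E$, with inverse $[u]\mapsto(\pi[u],[u])$. By construction,
\begin{equation}\label{incl}
 \emptyset\ne\Sigma\cap\pi^{-1}(V)\subset E\subset\pi^{-1}(V)\quad{\rm and}\quad E\subset\Omega\setminus\Omega_1 .
\end{equation}

{\bf Step 2: the inclusion $E\subset\Sigma$.} Triangulate $\PP$ so that $\Omega^*$ and $E$ are unions of open simplices. Being the closure of an open set, $\Omega^*$ is a union of closed $(n-1)$-simplices. Let $\zeta$ be the boundary of their sum modulo $2$. It is an $(n-2)$-cycle supported in $\Sigma$. Its support is all of $\Sigma$: a small ball around a point of $\Sigma$ meets open $(n-1)$-simplices both inside and outside $\Omega^*$, and it stays connected when the $(n-3)$-skeleton is removed.

By \eqref{incl}, some open $(n-2)$-simplex of $\zeta$ meets $E$, and hence lies in $E$. Together with Proposition \ref{kernel}(ii), this gives $\dim E=n-2$. Thus $\dim Z=n-k-1$, which proves (i) and shows that $k<n$.

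Let $\tau\subset E$ be an open $(n-3)$-simplex. Since $E$ is a manifold, $\tau$ is a face of exactly two open $(n-2)$-simplices in $E$. Every open simplex of $\zeta$ with face $\tau$ meets the open set $\pi^{-1}(V)$, so by \eqref{incl} it is one of these two. Since $\zeta$ is a cycle, it contains both or neither. The connected manifold $E$ stays connected when its simplices of dimension at most $n-4$ are removed. Hence $\zeta$ contains all $(n-2)$-simplices of $E$. These are dense in $E$, so $E\subset\Sigma$. This proves (ii).

{\bf Step 3: regular points.} The analytic map $\widetilde E\to\PP$ is injective. By the constant rank theorem, it is an immersion outside a semialgebraic set of dimension at most $n-3$. Near the image of a point where it is an immersion, $E$ is an analytic hypersurface and $\pi:E\to Z$ is a submersion. By (ii), each of the two local sides of $E$ misses $\Sigma$, so it lies either in $\Omega^*$ or in its complement. Both cases occur, since a point of $\Sigma$ is a limit of points of $\Omega_1$ and of points outside $\Omega^*$, and none of these belongs to $E$.

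Write each coordinate of $\psi$ as a quotient of coprime forms. As $\psi$ is bounded on $\Omega_1$, the numerator vanishes at every point of $\Omega^*$ where the denominator does. Such points form a subset of $\PP$ of dimension at most $n-3$. Near any other point of $\Omega^*$, the reduced quotients extend $\psi$ analytically, and they agree with $\pi$ on $\Omega^*$ by continuity.

So all points of $E$ are regular, except for a semialgebraic set of dimension less than $\dim Z+k-1$. By \eqref{dim}, this set meets some fiber in dimension less than $k-1$. This proves (iii).
\end{proof}

\begin{theorem}\label{rigid}
Let $g$ be an $(n,n)$-pencil with property {\rm(U)}. If $\Gamma$ is not an ellipsoid, then the integer $k$ of Proposition \ref{ridge} satisfies $k\le\rho(n-k)$. In particular, if $n$ is rigid, then $\Gamma$ is an ellipsoid.
\end{theorem}
\begin{proof}
Use the notation of Proposition \ref{ridge}, and put $l:=n-k$ and $K:=\Ker g(\bar x)$. Fix a Riemannian distance on $\PP$. Let $s$ equal ${\rm dist}(\cdot,\Sigma)$ on $\Omega^*$ and $-{\rm dist}(\cdot,\Sigma)$ elsewhere. On the open set $\pi^{-1}(V)$, define the continuous map
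\[
 F[u]:=\big(\chi(\pi[u]-\bar x),\,s[u]\big)\in\R^{l-1}\times\R=\R^l .
\]
Parts (i) and (ii) of Proposition \ref{ridge} give $F^{-1}(0)=\PP(K)$.

{\bf Step 1: a local degree.} Choose a regular point $[\bar u]\in\PP(K)$, and let
\[
 \Lambda:=\{[\bar u+y]\mid y\in K^\perp\}\cong\R^l .
\]
This manifold meets $\PP(K)$ only at $[\bar u]$, where their tangent spaces are complementary. Since $\PP(K)$ is a fiber of the submersion $\pi:E\to Z$, the manifold $\Lambda$ is transversal to $E$ at $[\bar u]$, and $\pi:\Lambda\cap E\to Z$ is a local diffeomorphism there. Hence $\Lambda$ has local coordinates $(a,t)\in\R^{l-1}\times\R$, centered at $[\bar u]$, such that
\[
 \Lambda\cap E=\{t=0\},\qquad F(a,0)=(a,0),\qquad t\,s(a,t)>0\ \ \mbox{for }t\ne0 .
\]
The last property holds because exactly one side of $E$ lies in $\Omega^*$. In these coordinates, the linear homotopy from $F$ to the identity has no zero other than the origin. So $F|_\Lambda$ has local degree $\pm1$ at $[\bar u]$.

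{\bf Step 2: a map to the sphere.} Let $N$ be a compact neighborhood of $\PP(K)$ in $\pi^{-1}(V)\setminus\PP(K^\perp)$. Choose $\varepsilon>0$ with $\|F\|\ge\varepsilon$ on $\bd N$. Regard $\mathbf{S}^l$ as $\R^l$ with the set $\{\|y\|\ge\varepsilon\}$ collapsed to a base point. Let $\widehat F:\PP\to\mathbf{S}^l$ be induced by $F$ on $N$ and equal to the base point outside $N$. This map is continuous, and it is constant on $\PP(K^\perp)$. It therefore descends to
\[
 \PP/\PP(K^\perp)=\RP^{l+k-1}/\RP^{l-1}.
\]
The sphere $\RP^l/\RP^{l-1}=\PP(K^\perp+\R\bar u)/\PP(K^\perp)$ is the one-point compactification of $\Lambda$. On it, $\widehat F$ takes the value $0$ only at $[\bar u]$, so it has degree $\pm1$ by Step 1. If $k-1\ge\rho(l)$, the restriction of $\widehat F$ to $\RP^{l+\rho(l)}/\RP^{l-1}$ contradicts Lemma \ref{adams}(b). Hence $k\le\rho(l)$.
\end{proof}

Theorems \ref{construct} and \ref{rigid} give the announced characterization.

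\begin{corollary}\label{iff}
For $n\ge2$ the following are equivalent:
\begin{itemize}
\item[(i)] the feasible set of every $(n,n)$-pencil with property {\rm(T)} is an ellipsoid;
\item[(ii)] the feasible set of every $(n,n)$-pencil with property {\rm(U)} is an ellipsoid;
\item[(iii)] $n$ is rigid.
\end{itemize}
\end{corollary}

The sets $\Gamma_{k,l}$ have corners. Using the Lipschitz estimate in (T), we now show that this is unavoidable.

\begin{theorem}\label{smooth}
Let $g$ be an $(n,n)$-pencil with property {\rm(T)}. If $\Gamma$ has only one supporting hyperplane at each boundary point, then $\Gamma$ is an ellipsoid.
\end{theorem}
\begin{proof}
Suppose not. Take $\bar x$ and $k$ from Proposition \ref{ridge}, and use $K,X,L,G$ from \eqref{schur} at $\bar x$. We shall find a regular point at which both sides of $E$ meet $\Omega_1$.

{\bf Step 1: the second-order model.} Let $\bar v$ be the outer normal at $\bar x$ with $\langle\bar v,\bar x\rangle=1$, and put $H:=\bar v^\perp$. By \eqref{qform}, $q(u)=\|u\|^2\bar v$ for all $u\in K$. Therefore
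\begin{equation}\label{scalar}
 (\B w)_{KK}=\langle\bar v,w\rangle I\quad\mbox{for all }w\in\R^n .
\end{equation}
For small $w\in H$, let $\phi(w)$ be the least $t$ with $\bar x+w-t\bar x\in\Gamma$, and put $x(w):=\bar x+w-\phi(w)\bar x\in\bd\Gamma$. The function $\phi$ is finite and convex near $0$, with $\phi(0)=0$. So $\phi(w)=O(\|w\|)$. The least eigenvalue of $G(x(w)-\bar x)$ is zero, so \eqref{schur} and \eqref{scalar} give $\phi(w)=\|L(w-\phi(w)\bar x)\|^2+O(\|w\|^3)$. It follows first that $\phi(w)=O(\|w\|^2)$, and then that
\begin{equation}\label{model}
 \phi(w)=f(w)+O(\|w\|^3),\qquad f(w):=\|L(w)\|^2 .
\end{equation}

Let $h$ be the support function of $\Gamma$. By (T), $\nabla h=\xi$ is Lipschitz near $\bar v$, with some constant $\kappa>0$. For $w$ small, let $v$ be the outer normal at $x=x(w)$ with $\langle v,\bar x\rangle=1$. Since the normal direction at $\bar x$ is unique, $v\to\bar v$ as $w\to0$. For $x'\in\Gamma$ near $\bar x$ and $e=(x'-x)/\kappa$,
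\[
 \langle v+e,x'\rangle\le h(v+e)\le\langle v+e,x\rangle+\tfrac{\kappa}{2}\|e\|^2 .
\]
Thus $\langle v,x-x'\rangle\ge\|x-x'\|^2/(2\kappa)$. Adding these inequalities for $x'=x(w\pm d)$ gives $\phi(w+d)+\phi(w-d)-2\phi(w)\ge c\|d\|^2$ for some $c>0$ and all small $w,d\in H$. By rescaling and \eqref{model},
\begin{equation}\label{strong}
 f(w+d)+f(w-d)-2f(w)\ge c\|d\|^2\quad\mbox{for all }w,d\in H .
\end{equation}

{\bf Step 2: a dimension count.} Let $Y:=\{(u,y)\in K\times K^\perp\mid\|u\|=1\}$. Call $(u,y)\in Y$ a \emph{top pair} of $w\in H$ if $L(w)u=y$ and $\|y\|=\|L(w)\|$. If $(u,y)$ is a top pair of both $w$ and $w'$, then $f(w)=f(w')=\|y\|^2\le f((w+w')/2)$, and \eqref{strong} gives $w=w'$. Sending a top pair to its $w$ therefore defines a semialgebraic map from a subset of $Y$ onto $H$.

If the largest eigenvalue of $L(w)^\top L(w)$ is multiple, the fiber over $w$ has positive dimension. As $\dim Y=\dim H=n-1$, inequality \eqref{dim} shows that such $w$ form a set of dimension at most $n-2$. By \eqref{dim} again, the top pairs of the remaining $w$ contain a nonempty open subset of $Y$. Choose $(u,y)$ in this subset so that $[u]$ is regular and the curve $[u(t)]$, where
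\[
 u(t):=u+tX^{-1/2}y,
\]
is transversal to $E$ at $t=0$. This is possible because regular points are dense in $\PP(K)$, and for a regular $[u]$ transversality excludes only a hyperplane of vectors $y$.

{\bf Step 3: the contradiction.} By regularity, $\psi(u(t))=\bar x+tw+t^2w_2+O(t^3)$ for some $w,w_2$, and $g(\psi(u(t)))u(t)=0$. The terms of order $t$ give $(\B w)u=X^{1/2}y$. By \eqref{scalar}, this means that $w\in H$ and $L(w)u=y$. With $\mu:=-\langle\bar v,w_2\rangle$, formula \eqref{schur} becomes
\[
 G_t:=G\big(\psi(u(t))-\bar x\big)=t^2\big(\mu I-L(w)^\top L(w)\big)+O(t^3),\qquad G_tu=0 .
\]
For small $t$ of one sign we have $[u(t)]\in\Omega^*$, so $G_t\succeq0$. Hence $\mu I-L(w)^\top L(w)$ is positive semidefinite and annihilates $u$. Thus $(u,y)$ is a top pair of $w$, and by Step 2 this matrix has rank $k-1$. For all small $t\ne0$, the singular matrix $G_t$ then has $k-1$ positive eigenvalues. So $[u(t)]\in\Omega_1$ for both signs of $t$, which contradicts the regularity of $[u]$.
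\end{proof}

We return to nondegeneracy and the minimum rank criterion. The existence of a point of corank at least two in the next theorem is known \cite{FL76,Barvinok01}; in our setting it has a short proof.

\begin{theorem}\label{parity}
Let $n\ge3$ be odd, and let $g$ be an $(n,n)$-pencil with property {\rm(U)}. Then $\Gamma$ has a point of corank at least two. At every such point, constraint nondegeneracy fails, and \eqref{LPB} fails for some $v\ne0$ for which the point is optimal.
\end{theorem}
\begin{proof}
The form $D$ has odd degree, so it has a nontrivial zero in every subspace of dimension at least two. If all boundary points had corank one, then $\Omega_1=\Omega$ would be open and closed, hence equal to $\PP$. This is impossible, since $D\ne0$ on $\Omega_1$.

Let $x\in\Gamma$, and suppose that $K=\Ker g(x)$ has dimension at least two. A zero of $D$ in $K$ gives $0\ne u\in K$ and $w\ne0$ with $(\B w)u=0$. As in Lemma \ref{robust}, condition \eqref{LPB} fails for $v=q(u)$.

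Suppose that nondegeneracy holds at $x$. Then the map $G$ in \eqref{schur} is a submersion at $0$, so it has a continuous local right inverse $\omega$ with $\omega(0)=0$. Take a path $a(t)$, $0\le t\le1$, of unit vectors in $K$ with $a(1)=-a(0)$. For small $\varepsilon>0$, the points
\[
 x(t):=x+\omega\big(\varepsilon(I-a(t)a(t)^\top)\big)
\]
form a closed curve of feasible points of corank one. Let $u(t)$ be the vector in $\Ker g(x(t))$ whose projection onto $K$ is $a(t)$. It is continuous in $t$, and $u(1)=-u(0)$. So $D(u(t))$ changes sign, whereas $D\ne0$ on $\Omega_1$.
\end{proof}

Combining Theorems \ref{construct} and \ref{parity} with Lemma \ref{robust} gives the following.

\begin{corollary}\label{even}
For $n\ge3$, each of the following holds if and only if $n$ is even:
\begin{itemize}
\item[(i)] some nondegenerate $(n,n)$-pencil has property {\rm(T)};
\item[(ii)] some $(n,n)$-pencil satisfies \eqref{LPB} for every $v\ne0$ and every solution $x$;
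\item[(iii)] the set of $(n,n)$-pencils with property {\rm(T)} has nonempty interior.
\end{itemize}
The same is true with {\rm(U)} in place of {\rm(T)}.
\end{corollary}

\subsection{Application to SDPs in standard form}\label{sec3.3}

Consider the primal--dual pair
\begin{equation}\label{standard}
 \min_{X\in\mathbb{S}^n_+}\{\langle C,X\rangle\ \ {\rm s.t.}\ \ \mathcal{A}X=b\},\qquad
 \max_{y\in\R^p}\{\langle b,y\rangle\ \ {\rm s.t.}\ \ C-\mathcal{A}^*y\in\mathbb{S}^n_+\}.
\end{equation}
Call $(\mathcal{A},b)$ \emph{admissible} if $\mathcal{A}:\mathbb{S}^n\to\R^p$ is surjective and the primal feasible set is compact and contains a matrix $B\succ0$. Parametrizing $\Ker\mathcal{A}$ by an injective map $\B$ turns the primal problem into \eqref{sdp}, with $m=\binom{n+1}{2}-p$ and $v=\B^*C$. Every $(m,n)$-pencil arises in this way. Moreover, $v\ne0$ means $C\notin{\rm Im}\,\mathcal{A}^*$, and the multipliers are the optimal dual slack matrices. The extremal case $m=n$ corresponds to $p=\binom n2$.

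\begin{proposition}
Let $n\ge3$ and $p=\binom n2$.
\begin{itemize}
\item[(i)] There are admissible data whose primal feasible set is not an ellipsoid, and whose primal solution is tilt-stable for every $C\notin{\rm Im}\,\mathcal{A}^*$, if and only if $n$ is not rigid.
\item[(ii)] There are admissible data for which both problems in \eqref{standard} have unique solutions for every $C\notin{\rm Im}\,\mathcal{A}^*$ if and only if $n$ is even.
\end{itemize}
\end{proposition}
\begin{proof}
Part (i) is Corollary \ref{iff}. For (ii), note that nondegeneracy at $x$ means that $\B^*$ is injective on the symmetric matrices with range in $K=\Ker g(x)$. It thus implies uniqueness of the multiplier. If it fails, take such a matrix $W\ne0$ with $\B^*W=0$, and let $\Pi$ be the orthogonal projector onto $K$. For small $\varepsilon>0$, both $\Pi\pm\varepsilon W$ are multipliers for $v=\B^*\Pi$, and $v\ne0$ by \eqref{qform}. So the property in (ii) amounts to (U) together with nondegeneracy, and Corollary \ref{even} applies.
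\end{proof}

\begin{remark}
A linear matrix inequality whose solution set has an interior point can be made strictly feasible without increasing its order. Hence Propositions \ref{kernel} and \ref{below} and Corollary \ref{iff} determine the least order of a linear matrix inequality describing a compact strictly convex body in $\R^m$ other than an ellipsoid. It is $m+1$ if $m$ is rigid, and $m$ otherwise.
\end{remark}

\section{Conclusion}\label{sec4}

For linear SDPs with as many variables as tilt stability for every objective permits, we determined the orders $n$ at which the feasible set must be an ellipsoid. They are the rigid integers, and the answer is the same for tilt stability and for uniqueness. At all other orders there are explicit tilt-stable examples other than ellipsoids, and every such example has a corner. Nondegeneracy and the minimum rank criterion are compatible with this extremal behavior exactly when $n$ is even. We have not classified the examples at non-rigid orders, and we do not know whether (U) can replace (T) in Theorem \ref{smooth}.

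\end{document}
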